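# A tight dimension-free complexity bound for regular nonlinear systems of equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Filters and non-monotone acceptance rules are meant to shorten the global phase of Newton-type methods. We determine the worst-case cost of this phase for regular systems when the dimension is unrestricted. Suppose that, on the whole space and in Euclidean norms, the system is regular with modulus $\sigma$ and its $p$th derivative is $L$-Lipschitz. Let $R$ bound the initial violation, and assume $h=RL^{1/p}/\sigma^{1+1/p}\ge1$. A monotone trust region algorithm reaches a scaled accuracy $\hat\epsilon\le 1/4$ in $O(h+\log\log(1/\hat\epsilon))$ evaluations. We prove a matching lower bound, with no logarithmic loss and with a constant depending only on $p$. It holds already for square systems of equations with a uniformly invertible Jacobian. It allows randomization, derivatives of all orders, and any fixed number of parallel evaluations. In particular, damped Newton is optimal up to a constant factor for such equations when $p=1$.

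**Keywords** Nonlinear systems; Trust region; Filter method; Non-monotone technique; Damped Newton method; Lower complexity bound

**AMS 2010 subject classifications** 65H10, 65K05, 90C30, 90C60

## 1. Introduction

We study the system

$$c_i(x)=0,\quad i\in\mathcal E,\tag{1a}$$
$$c_i(x)\le 0,\quad i\in\mathcal I,\tag{1b}$$

where the functions $c_i:\mathbb R^n\to\mathbb R$ are smooth and $\mathcal E,\mathcal I$ are disjoint finite sets. Near a regular solution, Newton-type methods for (1) converge quadratically [13]. Far from a solution, their steps have to be restricted.

Trust region methods for (1) were developed by Dennis, El-Alem and Williamson [3] and by Macconi, Morini and Porcelli [7]. To accept more trial steps, Gu and Wang [5] combined the filter of Fletcher and Leyffer [4] with the non-monotone averages of Zhang and Hager [16]. This raises the question of how much such devices can gain over a plain monotone method.

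For equations with an $L$-Lipschitz Jacobian of full row rank and singular values at least $\sigma$, Nesterov [10] and Polyak and Tremba [12] reach the region of quadratic convergence in $O(h)$ steps, where $h=L\|c(x_0)\|/\sigma^2$. Additional structure permits acceleration. Up to logarithmic factors, $h^{2/3}$ steps suffice for strongly monotone equations [8, 11], and $h^{2/7}$ for gradients of strongly convex functions [1].

Lower bounds for one nonconvex function are due to Carmon, Duchi, Hinder and Sidford [2]. Yudin and Gasnikov [15] derive lower bounds for Gauss–Newton type methods from one hard equation, supplemented by equations that do not interact with it. Such a system is underdetermined. To make it square and nonsingular one must add equations whose values and derivatives may reveal the solution. We are not aware of a published matching lower bound for the square case.

In this paper, we show that the dimension-free complexity is of the exact order

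$$h+\log\log(1/\hat\epsilon),$$

both for (1) and for square equations. This holds for every smoothness order $p$, under the global Assumptions G below. The term $h$ is necessary however the components of the hard system are divided into equalities and inequalities. Thus filters, non-monotone rules and correction steps improve the worst case on this class by at most a constant factor. The dimension of the hard systems depends on $h$, on the accuracy and on the number of parallel evaluations. No lower bound is claimed in a fixed dimension.

The hard systems are binary trees of explicit maps of the plane. The tree has depth about $\log h$, so the estimates must not deteriorate with the depth. We arrange that small-scale nonlinearity passes through each node isometrically, while the distortion of the node acts only on signals that are both steep and smooth.

Section 2 gives the monotone algorithm and its complexity. Section 3 reduces lower bounds to the construction of chains. Section 4 contains the main construction and treats the global phase. Section 5 treats the local phase and combines the bounds.

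**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced norm. For a symmetric multilinear map, this norm is attained on equal arguments. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The length of an interval $I$ is $|I|$.

## 2. A monotone trust region algorithm

Let $\mathcal K=\{y: y_i=0\ (i\in\mathcal E),\ y_i\le0\ (i\in\mathcal I)\}$, and define the violation $\theta(x)=\operatorname{dist}(c(x),\mathcal K)$. Fix an integer $p\ge1$.

**Assumptions G**

(G1) $c$ is $p$ times continuously differentiable on $\mathbb R^n$, and $D^pc$ is $L$-Lipschitz.

(G2) $\|Dc(x)^T\lambda\|\ge\sigma\|\lambda\|$ for all $x$ and all $\lambda$ with $\lambda_i\ge0$, $i\in\mathcal I$.

(G3) $\theta(x_0)\le R$.

Here $L,\sigma,R>0$. Condition (G2) is a uniform Mangasarian–Fromovitz condition. For square equations it is Hadamard's condition $\|Dc(x)^{-1}\|\le1/\sigma$. Given a tolerance $\epsilon$, put

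$$\bar\Delta=(\sigma/L)^{1/p},\qquad h=\frac{R}{\sigma\bar\Delta},\qquad \hat\epsilon=\frac{\epsilon}{\sigma\bar\Delta}.\tag{2}$$

By scaling $x$ and $c$ we can give $\sigma$ and $L$ any positive values without changing $h$ or $\hat\epsilon$.

**Algorithm 1**

Given: starting point $x_0$; constants $\sigma,L$; tolerance $\epsilon>0$. Set $k=0$.

1. Compute the Taylor polynomial $T_k(d)$ of degree $p$ of $c(x_k+d)$. If $\theta(x_k)\le\epsilon$, stop.
2. Set $\Delta_k=\min\{\theta(x_k)/\sigma,\bar\Delta/2\}$. Let $d_k$ minimize $\operatorname{dist}(T_k(d),\mathcal K)$ subject to $\|d\|\le\Delta_k$.
3. Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and go to Step 1.

We count evaluations of $c$ and its derivatives, not the work in Step 2. The upper bound below follows the pattern of [10, 12] and is included for completeness.

**Lemma 1.** *Suppose Assumptions G hold. For every $x$ and $0<\Delta\le\theta(x)/\sigma$ there is a point $y$ with $\|y-x\|\le\Delta$ and $\theta(y)\le\theta(x)-\sigma\Delta$.*

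*Proof*

Where $\theta>0$, we have $\nabla\theta=Dc^T\lambda$ for a unit vector $\lambda$ as in (G2), so $\|\nabla\theta\|\ge\sigma$. For $0<\sigma'<\sigma$, minimize $\theta(y)+\sigma'\|y-x\|$ over $\|y-x\|\le\Delta$. A minimizer either has $\theta(y)=0$ or lies on the boundary. In both cases $\theta(y)\le\theta(x)-\sigma'\Delta$. Let $\sigma'\uparrow\sigma$. $\square$

**Theorem 1.** *Suppose Assumptions G hold and $\hat\epsilon\le1/4$. Then Algorithm 1 stops after at most $4h+\log_2\log_2(1/\hat\epsilon)+2$ evaluations.*

*Proof*

Scale so that $\sigma=L=1$. The Taylor error in the trust region is at most $\Delta_k^2/2$. By Lemma 1,

$$\theta(x_{k+1})\le\theta(x_k)-\Delta_k+\Delta_k^2 .$$

While $\theta(x_k)\ge1/2$, the violation falls by at least $1/4$ per step. Afterwards $\theta(x_{k+1})\le\theta(x_k)^2$. $\square$

We compare Algorithm 1 with all methods of the following kind. A *method with batch size $N$* knows the dimensions, the constants and $x_0=0$. In each *round* it chooses at most $N$ points, as measurable functions of a random seed and of the earlier answers. It receives the value of $c$ and all derivatives that exist at these points. It *finds* a point when it evaluates it. The algorithms of [5], including their correction and restoration steps, are of this kind.

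## 3. Chains

Let $\Pi_k$ be the orthogonal projection onto the first $k$ coordinates. The *defect* of a map $P$ is $P(y)-DP(y)y$.

A $C^{p+1}$ map $P:\mathbb R^m\to\mathbb R^m$ is a *chain* if its defect is bounded and, for some $\tau>0$, the following hold.

- $P(y)=y$ when $\|y\|_\infty<\tau$.
- If $0\le k<m$ and $|y_i|<\tau$ for all $i>k$, then

$$P(y)=P^{(k+1)}(y),\qquad\text{where } P^{(l)}(y)=y+\Pi_l\big(P(\Pi_ly)-y\big).\tag{3}$$

Thus an evaluation can uncover only one new coordinate. The next lemma adapts to square systems the standard technique of hiding coordinates by a rotation [2, 9, 14]. The compression of large query points follows an idea of [2]. The outer factor $\Omega$ below preserves invertibility.

**Lemma 2.** *Let $P$ be a chain on $\mathbb R^m$. Suppose the singular values of $DP$ lie in $[\sigma_0,\Lambda]$, and $\|D^iP\|\le L_0$ for $2\le i\le p+1$, where $\sigma_0>0$ and $L_0\ge1$. For every $R_0>0$ and $N\ge1$ there are $n$ and a random map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

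*(a) $F(0)=R_0e_1$, the singular values of $DF$ lie in $[\sigma_0/2,2\Lambda]$, and $\|D^{p+1}F\|\le C_pL_0$, where $C_p\ge 1$ depends only on $p$.*

*(b) For any method with batch size $N$, the following holds with probability at least $9/10$. For each point $x$ evaluated in the first $m-1$ rounds there are $y\in\mathbb R^m$ with $|y_m|<\tau$ and $\Omega\ge1$ such that*

$$F_1(x)=\Omega\,(R_0-P_1(y)),\qquad \|F(x)\|\ge\|R_0e_1-P(y)\|.$$

*Proof*

Let $U$ be an $n\times m$ matrix with orthonormal columns. Its first column is $U_1=e_1$, and the other columns are uniformly distributed subject to this. Define

$$Q(\hat x)=R_0e_1-\hat x-U\big(P(U^T\hat x)-U^T\hat x\big),$$
$$\Omega(x)=\sqrt{1+\|x\|^2/\rho^2},\qquad \hat x=x/\Omega(x),\qquad F(x)=\Omega(x)Q(\hat x),$$

where $\rho\ge1$ will be chosen below. In suitable orthonormal coordinates, $R_0e_1-Q$ is the direct sum of $P$ and an identity. The defect $E$ of $Q$ is therefore bounded independently of $n$ and $U$. Direct differentiation gives

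$$DF(x)=DQ(\hat x)+E(\hat x)\nabla\Omega(x)^T.\tag{4}$$

We have $\|\hat x\|<\rho$. With constants depending only on $p$, the derivatives of $\hat x$ up to order $p$ are $O(1)$, and those of $\Omega$ of orders $1,\dots,p+1$ are $O(1/\rho)$. Moreover,

$$D^iE(\hat x)=-(i-1)D^iQ(\hat x)-D^{i+1}Q(\hat x)[\hat x]=O(L_0\rho),\qquad 1\le i\le p.$$

Choose $\rho$ so that $\sup\|E\|/\rho\le\sigma_0/2$. Then (4) and its $p$th derivative give (a).

For (b), fix the seed. Let $F^{(l)}$ be constructed from $P^{(l)}$ in place of $P$. It depends only on $U_1,\dots,U_l$. Consider an auxiliary run in which round $k$ is answered using $F^{(k+1)}$.

The queries of round $k$ depend only on $U_1,\dots,U_k$. Given these columns, each $U_i$ with $i>k$ is uniform on the unit sphere of their orthogonal complement. Hence each query of round $k$ satisfies

$$\Pr\{|U_i^T\hat x|\ge\tau\}\le\frac{\rho^2}{\tau^2(n-m)},\qquad i>k.$$

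Take $n\ge m+10Nm^2\rho^2/\tau^2$. With probability at least $9/10$, none of these events occurs for $k<m$. By (3), $F$ then agrees with $F^{(k+1)}$ near every query of round $k$. By induction, the true and auxiliary runs coincide in these rounds. Take $y=U^T\hat x$. $\square$

## 4. The global phase

Fix a small $\eta\in(0,1/6]$. In this section $C$ denotes positive constants that depend only on $p$ and $\eta$. The constants in $O(\eta)$ are absolute.

### 4.1. Auxiliary functions

We use the following functions of one variable.

- $\zeta$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $\omega(t)=\frac\pi2\big(1-(1-t)_+^{p+2}\big)$ for $t\ge0$. It is concave, and $\omega'\ge\cos\omega$. We require $\omega(\eta)\le\pi/3$.
- $q$ is convex, zero on $(-\infty,0]$ and smooth on $(0,\infty)$. It equals $t^{p+2}$ for small $t>0$ and has slope $1$ on $[\eta,\infty)$.
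- $\chi$ is smooth and concave, with $\chi(t)=t$ for $t\le1$ and $\chi(t)=2$ for $t\ge3$.
- $g(\varphi)=\eta(e^{\varphi/\eta}-1)e^{-\pi/(2\eta)}$ on $[0,\pi/2]$. It satisfies $1/C\le g'\le1$ and $g\le\min\{\eta,\varphi\}g'$.

Let $\delta>0$ be sufficiently small in terms of $p$ and $\eta$. Put $\mu=\delta^{12}$ and $\psi(r)=\omega(r)+\mu r$.

For $(u,v)\in\mathbb R^2$, write $(u_-,v_-)=r(\cos\varphi,\sin\varphi)$ with $\varphi\in[0,\pi/2]$. Define the continuous functions

$$H(u,v)=\begin{cases}-r,& v\le0,\\ v,& u,v\ge0,\\ v\,\zeta\big(\tfrac{v}{\eta|u|}\big)+u\,\zeta\big(\tfrac{|u|}{\eta v}\big),&u<0<v,\end{cases}$$

$$K(u,v)=-u_+-\psi(r)g(\varphi)+u_-\,\chi(v_+/u_-).$$

The last term is zero when $u\ge0$. Derivatives are taken within each quadrant.

The function $H$ is positively homogeneous of degree one, and $|H|\le\|(u,v)\|$. There is a constant $C_H\ge1$, depending only on $\eta$, such that

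$$H_u,H_v\ge0,\quad H_u+H_v\le C_H,\quad |H|H_u\le C_H|u|,\quad |H|H_v\le C_H|v|.\tag{5}$$

Indeed, in the second quadrant $H_u=0$ for $|u|\le\eta v$, and $H_v=0$ for $v\le\eta|u|$. The other quadrants are immediate. Also, $H_u\ge1/2$ when $u\le-|v|$, and $H_v\ge1/2$ when $|v|\ge|u|$. Further,

$$v>0,\ H<0\quad\Longrightarrow\quad v<-u,\quad K=v,\quad |H|\le|u|,\quad 1\le H_u\le1+O(\eta).\tag{6}$$

In the third quadrant,

$$(H_u,H_v)=(\cos\varphi,\sin\varphi),\quad K_v=k(\cos\varphi+\varrho\sin\varphi),\quad -K_u=k(\sin\varphi-\varrho\cos\varphi),\tag{7}$$

where $k=\psi(r)g'(\varphi)/r$ and $\varrho=r\psi'g/(\psi g')$. Concavity of $\psi$ gives $0\le\varrho\le\min\{\eta,\varphi\}$. Consequently $K_u\le0\le K_v$ in every quadrant.

Finally,

$$H_uK_v-H_vK_u\ge1/C\qquad\text{where }H\ge-4.\tag{8}$$

The left side equals $1$ for $u>0$ and equals $k$ in the third quadrant. In the second quadrant put $t=v/|u|$. The left side is at least $H_u\ge1$ for $t\le1$, and at least $2H_v\ge2$ for $t\ge3$. For $1\le t\le3$ it equals $\chi(t)+(1-t)\chi'(t)\ge\chi(1)=1$.

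Put $\iota=(\eta/C_H)^2$. A number $\kappa=1+O(\eta)$ in $[1,2]$ will be fixed in Lemma 4. Choose a smooth $f$ with $\iota\le f'\le\kappa$, such that $f(t)=\iota t$ for $t\ge-2$ and $f'(t)=\kappa$ for $t\le-4$.

### 4.2. A map of the plane

Let $I_1,I_2$ be compact intervals with $0$ in their interiors and $|I_1|+|I_2|\le\delta^{-2}$. Enlarge $I_1$ by $1/\delta$ at both ends to obtain $[a^-,a^+]$, and put

$$u(a)=q(a-a^+)-q(a^--a),\qquad s(a)=a-u(a)-\inf_{\tilde a}\big(\tilde a-u(\tilde a)\big),\qquad W_1=\sup s.$$

Then $s',u'\ge0$ and $s'+u'=1$. Moreover,

$$s'\ne0\ \Longrightarrow\ |u|\le\eta u'\le\eta,\qquad\quad a\in I_1\ \Longrightarrow\ u=0,\ \ \min\{s,W_1-s\}\ge1/\delta.\tag{9}$$

Define $v(b)$, $t(b)$ and $W_2$ from $I_2$ in the same way. Then $W=W_1+W_2\le2\delta^{-2}$. With the angles

$$\alpha=\omega(|v|),\qquad\bar\alpha=\omega(v_+),\qquad\beta=\omega(u_+),$$

put

$$X=s\cos\alpha+t\sin\beta+W_1(1-\cos\bar\alpha),\qquad Y=-s\sin\alpha+t\cos\beta+W_1\sin\bar\alpha.$$

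Thus $s,t$ act as radii, and $u,v$ drive the angles. Note that $0\le X\le W$. Define $M(a,b)=(A,B)$ by

$$A=A_0+f(H)+\big(1-\zeta(|H|/2)\big)X+\zeta(H/2)W,\qquad B=B_0+K+Y,\tag{10}$$

where the constants $A_0,B_0$ make $M(0,0)=0$. The interval associated with $M$ is

$$I=A_0+[f(-4),\,W+f(4)].$$

**Lemma 3.** *The map $M$ has the following properties.*

*(a) It is $C^{p+1}$, its defect is bounded, and $\|D^iM\|\le C\delta^{-2}$ for $1\le i\le p+1$. Also $0\in\operatorname{int}I$ and $|I|\le|I_1|+|I_2|+5/\delta$.*

*(b) $A<\min I$ exactly when $H<-4$, and $A>\max I$ exactly when $H>4$. On each of these regions $A-f(H)$ is constant.*

*(c) $M(a,b)=(a,b)$ when $u=v=0$. If $u\le0$ and $v=0$, then $B=b$ and $A$ does not depend on $b$. If $v\le0$, then $A\le\max I$.*

*(d) $\partial_aM$ is a unit vector when $u=0$, and $\partial_bM$ is a unit vector when $v=0$.*

*(e) $\|DM^{-1}\|\le C\delta^{-2}$ where $H\ge-4$.*

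*Proof*

(a) The functions of $(u,v)$ in (10) are continuous. They are $C^{p+1}$ on each closed quadrant away from the origin, with derivatives bounded outside any neighbourhood of it. The functions $u(a)$ and $v(b)$ leave zero as $(p+2)$th powers, so composition removes the kinks on the axes.

Near a corner of the rectangle $\{u=v=0\}$, a homogeneous function of degree one in $(u,v)$ becomes homogeneous of degree $p+2$ in the displacement from the corner. It is therefore $C^{p+1}$. This also covers $\omega(r)g(\varphi)$, since $\omega(r)/r$ is a polynomial for $r\le1$. The derivative bounds follow from $W\le2\delta^{-2}$.

The operator $a\partial_a+b\partial_b$ sends $u,v,H,K$ to themselves plus bounded functions. It sends $s,t$, the angles and the cutoff factors to bounded functions. Since $f(H)-Hf'(H)$ is bounded, so is the defect. The assertions about $I$ follow from its definition.

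Parts (b) and (c) follow from (10).

(d) If $s'\cos\alpha\ne0$ or $t'\sin\beta\ne0$, then $|H|\le2$, so both values of $\zeta$ in (10) vanish. Therefore

$$\partial_aM=s'(\cos\alpha,-\sin\alpha)+u'(A_u,B_u),\qquad \partial_bM=t'(\sin\beta,\cos\beta)+v'(A_v,B_v),\tag{11}$$

where $s,t$ are held fixed in the derivatives with respect to $u,v$. This proves (d).

(e) We have

$$(X_u,Y_u)=\mathbf 1_{u>0}\,t\,\omega'(u)(\cos\beta,-\sin\beta),\qquad (X_v,Y_v)=d\,\omega'(|v|)(\sin\alpha,\cos\alpha),\tag{12}$$

where $d=s$ for $v<0$ and $d=W_1-s$ for $v>0$. Since $0\le X\le W$, the derivative of $A$ with respect to $H$, for fixed $X$, is at least $\iota$. Thus

$$A_u\ge\iota H_u,\qquad A_v\ge\iota H_v,\qquad B_u\le K_u\le0\le K_v\le B_v.$$

Expanding the determinant and dropping nonnegative terms gives

$$\begin{aligned}\det DM\ge{}&s't'\cos(\alpha-\beta)+\iota s'v'H_v\sin\alpha\\&+u't'(\iota H_u\cos\beta-K_u\sin\beta)+\iota u'v'(H_uK_v-H_vK_u).\end{aligned}$$

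All four terms are nonnegative, and one of them is at least $1/C$:

- If $u',v'\le1/2$, then $\alpha,\beta\le\pi/3$. Use the first term.
- If $u'\le1/2<v'$, then $|v|\ge\max\{|u|,1/C\}$. Use the second term.
- If $v'\le1/2<u'$, then $|u|\ge\max\{|v|,1/C\}$. Use the third term, with $\beta=0$ for $u<0$ and $K_u=-1$ for $u>0$.
- If $u',v'>1/2$, use the fourth term and (8).

Together with (a), this proves (e). $\square$

The bound in (e) is too large to be applied at every level of a tree. The next lemma replaces it by a weighted estimate whose loss is only $1+C\delta$.

**Lemma 4.** *For $i=1,2$, let $\nu_i$ be a positive weight, equal to $1$ on $I_i$ and at most $(1+\eta)\mu$ to its left. Suppose $\nu_1\le2\delta^4$ to the right of $I_1$, and $\nu_2=\mu_2\in[\mu,\delta^8]$ to the right of $I_2$. Let $\nu$ equal $\mu$ to the left of $I$, $1$ on $I$, and $\delta^{-4}\mu_2$ to its right.*

*For a suitable $\kappa=1+O(\eta)$ there is $C_0\ge1$, depending only on $p$ and $\eta$, such that the differential of $M$ satisfies*

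$$\nu_1(a)^2da^2+\nu_2(b)^2db^2\le(1+C\delta)\big(\nu(A)^2dA^2+C_0\,dB^2\big).\tag{13}$$

*Proof*

**Case 1: $|H|\le4$.** Here $\nu(A)=1$. By Lemma 3(e), a variable outside its interval contributes at most $C\delta^4\|dM\|^2$ to the left side. If both variables lie in their intervals, then $DM$ is the identity. It remains to show that $|da|\le(1+C\delta)\|dM\|$ for $a\in I_1$, and likewise for $b\in I_2$.

Let $a\in I_1$. Put $\mathbf n=\partial_aM=(\cos\alpha,-\sin\alpha)$ and $\mathbf n^\perp=(\sin\alpha,\cos\alpha)$. It suffices to prove

$$|\langle\partial_bM,\mathbf n\rangle|\le C\delta\,\langle\partial_bM,\mathbf n^\perp\rangle.\tag{14}$$

If $|v|\ge1$, the left side is at most $\mu$ and the inner product on the right is at least $\iota$. If $|v|<1$, write $\omega'=\omega'(|v|)$. By (9), (11) and (12),

$$\partial_bM=t'(0,1)+v'\big(d\,\omega'\mathbf n^\perp+(\iota,K_v)\big),\qquad d\ge1/\delta,\quad0\le K_v\le\omega'+\mu.$$

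We have $\cos\alpha\le\omega'$ and $1\le\omega'+\sin\alpha$. When $t'\ne0$, we also have $\sin\alpha\le Cv'$ and $\omega'\ge1/2$. Hence

$$|\langle\partial_bM,\mathbf n\rangle|\le Cv'(\omega'+\mu\sin\alpha),\qquad \langle\partial_bM,\mathbf n^\perp\rangle\ge v'(\omega'/\delta+\iota\sin\alpha).$$

This proves (14).

Now let $b\in I_2$. If $u\le0$, the columns of $DM$ are orthogonal by Lemma 3(c). If $u>0$, put $\mathbf n=(\sin\beta,\cos\beta)$ and $\mathbf n^\perp=(\cos\beta,-\sin\beta)$. Then

$$\partial_aM=s'(1,0)+u'\big(t\,\omega'(u)\mathbf n^\perp-(0,1)\big),\qquad t\ge1/\delta.$$

Its component along $\mathbf n$ is at most $Cu'\omega'(u)$ in absolute value. Its component along $\mathbf n^\perp$ is at least $u'\omega'(u)/\delta$. This gives the analogue of (14).

**Case 2: $H>4$.** Then $v>4$ and $\nu_2(b)=\mu_2$. If $u\ge0$, we have $dA=\iota\,db$, while $B$ depends only on $a$ and $|\partial_aB|\ge1$. If $u<0$, both weights are at most $2\mu_2$, and Lemma 3(e) applies. In either situation (13) holds for small $\delta$.

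**Case 3: $H<-4$.** Here $dA=\kappa\,dH$. We claim that

$$\|(\nu_1da,\nu_2db)\|\le(1+O(\eta))\frac\mu\kappa|dA|+C|dB|.\tag{15}$$

If $v\ge0$, then $u<-4$ and $s=0$. By (6), $B$ depends only on $b$ and $\partial_bB\ge1$. Thus $|db|\le|dB|$ and $|da|\le|dA|/\kappa+C|dB|$, which gives (15).

If $u\ge0$, then $v<-4$ and

$$dA=\kappa\,db,\qquad dB=-da+g(\pi/2)\mu\,db.$$

Since $g(\pi/2)\le\eta$, (15) follows again.

Finally, let $u,v<0$. Both weights are at most $(1+\eta)\mu$. Here $r>4$, $Y=t-s$, and $\mu/C\le k\le1$ in (7). The entries of $DM$ are

$$\partial_aA=\kappa u'\cos\varphi,\quad\partial_bA=\kappa v'\sin\varphi,\quad-\partial_aB=s'+u'|K_u|,\quad\partial_bB=t'+v'K_v.$$

By Cramer's rule, it suffices to show that

$$\det DM\ge(1-O(\eta))\kappa\|\nabla B\|\ge\mu/C.$$

There are three possibilities.

- If $s'=t'=0$, then $\det DM=\kappa k$ and $\|\nabla B\|=k\sqrt{1+\varrho^2}$.
- If $s'>0$, then $v'=1$ and $\cos\varphi\le\eta$. Hence $|\partial_aB|\ge(1-O(\eta))k$, $\partial_bB\le2\eta k$, and $\det DM\ge\kappa|\partial_aB|\sin\varphi$.
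- If $t'>0$, then $u'=1$ and $\sin\varphi\le\eta$. Hence $\partial_bB\ge k\cos\varphi$, $|\partial_aB|\le\eta k$, and $\det DM\ge\kappa\,\partial_bB\cos\varphi$.

This proves (15). Square it, using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. Choose $\kappa=1+O(\eta)$ so that the coefficient of $dA^2$ is at most $\mu^2$. $\square$

### 4.3. The hard system

**Lemma 5.** *Fix $p\ge1$ and $\gamma>0$. There are an integer $j_0$ and a number $\sigma_0>0$ such that, for every $J\ge j_0$, some chain $P$ of dimension $m=2^{J-j_0+1}-1$ satisfies*

$$\|DP^{-1}\|\le1/\sigma_0,\qquad\|DP\|\le2^{\gamma J},\qquad\|D^iP\|\le2\quad(2\le i\le p+1),$$

*and $P_1(y)\le2^J$ whenever $|y_m|<\tau$.*

*Proof*

Put $\gamma'=\min\{\gamma/2,\,1/(4p+4)\}$. We take $\eta$ small in terms of $p$ and $\gamma'$, and then $j_0$ large. At level $j\ge j_0$ we use

$$\delta=\delta_j=j^{-2},\qquad\mu=\delta^{12},\qquad\ell=\delta^22^j\ge1.$$

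**Step 1: construction.** A *block* is a chain $(z,w)$, with scalar first component $z$, together with a compact interval $I$ containing $0$ in its interior. We require $z\le\max I$ whenever the last input coordinate is smaller than $\tau$ in absolute value. We decrease $\tau$ when necessary.

The *leaf* $Z_j$ is the one-dimensional block with

$$z(0)=0,\qquad z'(y)=1+(\mu^{-1}-1)\,\zeta\Big(\frac{2|y|}{\mu\delta2^j}\Big),\qquad I=[-\delta2^j,\delta2^j].$$

Its slope lies in $[1,1/\mu]$ and equals $1/\mu$ when $z\notin I$. Its derivatives of orders $2,\dots,p+1$ are at most $1$ in absolute value for large $j_0$.

Consider blocks $(a,w_1)$ and $(b,w_2)$ on separate groups of variables, whose intervals satisfy $|I_1|+|I_2|\le2^j$. Construct $M$ and $I$ from $I_1/\ell$ and $I_2/\ell$. Their *join at level $j$* is

$$(a,w_1)*(b,w_2)=(\ell A,\,w_1,\,\ell B,\,w_2),\qquad(A,B)=M(a/\ell,b/\ell),$$

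with interval $\ell I$. The variables of the first block are listed first.

The join is a block. Its defect is bounded, because maps with bounded derivative and bounded defect are closed under composition. It is the identity near zero. To check (3), let $m_1$ be the dimension of the first block, and suppose the coordinates after position $k$ are small.

If $k\ge m_1$, property (3) follows from that of the second block, since the join only modifies outputs $1$ and $m_1+1$. If $k<m_1$, then $a\le\max I_1$, the second block is the identity, and $b\in I_2$. By Lemma 3(c), $\ell B=b$ and $A$ depends only on $a$. So (3) follows from that of the first block. Finally, a small last coordinate gives $b\le\max I_2$, and hence $A\le\max I$.

Using joins at level $j$, define

$$\mathcal P_{j_0}=Z_{j_0},\qquad\mathcal P_j=\mathcal P_{j-1}*(\mathcal P_{j-1}*Z_j).\tag{16}$$

The dimensions satisfy $m_j=2m_{j-1}+1$. By Lemma 3(a), the interval lengths satisfy $l_j\le2l_{j-1}+12\delta_j2^j$. Therefore

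$$l_j\le12\cdot2^j\sum_{i=j_0}^j i^{-2}\le2^j,$$

and all the joins are defined. We take $P=\mathcal P_J$. It remains to prove the derivative bounds.

**Step 2: the inverse.** We claim that $\mathcal P_j=(z,w)$ satisfies

$$\|\xi\|^2\le\Gamma_j\big(\nu(z)^2(Dz\,\xi)^2+C_0\|Dw\,\xi\|^2\big),\qquad\Gamma_j=\prod_{j_0<i\le j}(1+C\delta_i)^2,\tag{17}$$

where $\nu$ equals $\delta_j^{12}$ to the left of the interval, $1$ on it, and $\delta_j^4$ to its right.

A leaf satisfies this inequality with factor $1$ and weight $\mu$ on both sides. For large $j_0$ we have $\delta_{j-1}^{12}\le(1+\eta)\delta_j^{12}$ and $\delta_{j-1}^4\le2\delta_j^4$. Add the inequalities of the two blocks being joined, and apply Lemma 4. The inner join in (16) has right weight $\delta^8$, and the outer join has right weight $\delta^4$. This proves (17).

Since $\sum\delta_j<\infty$, we may assume $\Gamma_j\le2$. Hence $\|DP^{-1}\|\le\sqrt{2C_0}$.

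**Step 3: smoothness outside the interval.** Say that a block has *type $(G,S)$* if, wherever $z$ is outside its interval $I$,

$$\|Dz\|\le eG,\qquad\|D^iz\|\le\frac{eS}{\operatorname{dist}(z,I)}\quad(2\le i\le p+1).$$

Here $e=1$ to the left of $I$, and $e=\sqrt\iota$ to its right. We show that joining two blocks of type $(G,S)$, with $G\ge1$ and $S\le2^{j/2}$, gives type

$$(\Theta G,\ \Theta S+CG^{p+1}),\qquad\Theta=1+O(\eta).\tag{18}$$

Suppose $z=\ell A$ is outside $\ell I$. Locally $z=\ell f(H)+\text{const}$, the slope $f'$ is $\kappa$ or $\iota$, and $\operatorname{dist}(z,\ell I)\le\ell f'|H|$. Derivatives of this expression involving $a$ vanish unless $u\ne0$. In that case

$$\operatorname{dist}(a,I_1)\ge\max\{\ell|u|,\delta2^j\},\tag{19}$$

so all derivatives of $a$ up to order $p+1$ have norm at most $G$. The same holds for $b$.

In the unscaled variables of Section 4.2, the derivatives of $H(u(a),v(b))$ of orders $2,\dots,p+1$ are at most $C/|H|$. Terms containing a higher derivative of $H$ have this bound by homogeneity. The remaining terms are $H_uu^{(i)}$ and $H_vv^{(i)}$. They have it by (5), since $u^{(i)}=0$ for $|u|>\eta$, and similarly for $v$.

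Let $e_a,e_b$ be the factors $e$ of the two blocks. Since $a$ and $b$ depend on separate variables, the chain rule gives

$$\|Dz\|\le f'\big(e_a^2H_u^2+e_b^2H_v^2\big)^{1/2}G,$$

$$\operatorname{dist}(z,\ell I)\,\|D^iz\|\le(f')^2\max\Big\{\frac{e_a|H|H_u}{|u|},\frac{e_b|H|H_v}{|v|}\Big\}S+C(f')^2G^{p+1}.$$

Terms with $u=0$ or $v=0$ are omitted.

If $H<-4$ and $v\le0$, the square root and the maximum are at most $1$. If $H<-4$ and $v>0$, they are at most $1+O(\eta)$, by (5), (6) and $e_bC_H=\eta$. If $H>4$, they are at most $C_H$, while $f'C_H\le\sqrt\iota$. This proves (18).

Choose $\eta$ so that $\Theta^2\le2^{\gamma'}$, and put $G_j=2^{\gamma'j}$ and $S_j=2^{j/2}$. For large $j_0$, the leaf $Z_j$ has type $(G_{j-1},S_{j-1})$. Also $G_j^{p+1}\le2^{j/4}$ and $\Theta^2<\sqrt2$. Two applications of (18) show inductively that both joins in (16) have type $(G_j,S_j)$.

**Step 4: derivatives of the whole map.** The $i$th derivative of a join in a unit direction has the leading part

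$$\big(\partial_aM\,D^ia+\partial_bM\,D^ib,\ D^iw_1,\ D^iw_2\big),$$

up to the order of the components. If $u\ne0$, then Step 3, (19) and Lemma 3(a) bound the term containing $D^ia$ by

$$Cj^4G_j\quad(i=1),\qquad Cj^62^{-j/2}\quad(i\ge2).$$

The same applies to $b$ if $v\ne0$. Remove these terms. By Lemma 3(c) and (d), the remaining columns of $DM$ are orthonormal. The remaining vector therefore has norm at most the larger of the two blocks' bounds for the $i$th derivative.

For $i=1$ there are no other terms. Each join increases the bound by at most $Cj^4G_j$, so for large $j_0$ both joins in (16) have derivative at most $G_j^2\le2^{\gamma j}$.

For $i\ge2$, assume inductively that the higher derivatives of the two blocks have norm at most $2$. Each other term contains a derivative of order at least two of $\ell M(\cdot/\ell)$. Their sum is at most

$$C\delta^{-2}\ell^{-1}G_j^{2(p+1)}\le Cj^82^{-j/2}.$$

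Thus each join increases the bound on the higher derivatives by at most $Cj^82^{-j/2}$. The leaves have bound $1$, and these increments have sum at most $1$ for large $j_0$. This closes the induction. $\square$

**Theorem 2.** *Fix $p\ge1$ and $\gamma>0$. There is a constant $C=C(p,\gamma)$ with the following property. For all $\sigma,L,R>0$ with $h\ge C$, and every $N\ge1$, there are $n$ and a random map $c:\mathbb R^n\to\mathbb R^n$ such that:*

*(a) $D^pc$ is $L$-Lipschitz, and all singular values of $Dc$ lie in $[\sigma,C\sigma h^\gamma]$.*

*(b) For every division of the components into $\mathcal E$ and $\mathcal I$, Assumptions G hold with $x_0=0$ and $\theta(0)=R$.*

*(c) For every such division and every method with batch size $N$, with probability at least $9/10$, all points evaluated in the first $h/C$ rounds satisfy $\theta(x)\ge R/2$.*

*Proof*

Take $\sigma_0,j_0$ from Lemma 5, and put $C_1=(2C_p)^{1/p}(\sigma_0/2)^{-1-1/p}$. Let $R_0=h/C_1$, and let $J$ be the largest integer with $2^{J+1}\le R_0$. For large $h$ we have $J\ge j_0$, and the chain of Lemma 5 has $m-1\ge h/C$.

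Apply Lemma 2 with $L_0=2$. With probability at least $9/10$, every point evaluated in the first $m-1$ rounds satisfies

$$F_1(x)\ge R_0-2^J\ge R_0/2.$$

This is a violation of at least $R_0/2$, whether the first component is an equality or an inequality. The initial violation is $R_0$, and the parameter (2) for $F$ is $C_1R_0=h$. Scaling $F$ to the prescribed $\sigma$ and $L$ gives $c$. $\square$

## 5. The local phase

The remaining term comes from a triangular chain. Related constructions appear in [1, 6]. We include the argument to cover the same methods as in Theorem 2.

**Theorem 3.** *Fix $p\ge1$. There is a constant $C=C(p)$ such that the following holds whenever $h\ge1$, $\hat\epsilon\le1/4$ and $N\ge1$. In some dimension there is a random square system of equations satisfying Assumptions G on which every method with batch size $N$, with probability at least $9/10$, finds no point with $\theta\le\epsilon$ in the first $\log_{p+1}\log_2(1/\hat\epsilon)-C$ rounds.*

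*Proof*

Let $t_0\in(0,1/2)$ be small in terms of $p$. For $m\ge1$, put $y_i^*=t_0^{(p+1)^{i-1}}$ and $\tau=y_m^*/2$. Define

$$\Psi(t)=t^{p+1}\zeta(t/\tau)\big(1-\zeta(t/t_0)\big),$$
$$P(y)=\big(y_1,\ y_2-\Psi(y_1),\ \dots,\ y_m-\Psi(y_{m-1})\big).$$

The function $\Psi$ is supported in $[\tau,2t_0]$, and $|\Psi^{(i)}(t)|\le Ct^{p+1-i}$ there for $i\le p+1$, uniformly in $\tau$ and $t_0$. For small $t_0$, the map $P$ is thus a chain with $\|DP-\mathrm{Id}\|\le1/2$. Its derivatives of orders $2,\dots,p+1$ are bounded in terms of $p$.

We have $P(y^*)=t_0e_1$. Consequently,

$$|y_m|<\tau\quad\Longrightarrow\quad\|P(y)-t_0e_1\|\ge\tfrac12\|y-y^*\|>\tau/2.$$

Apply Lemma 2 with $R_0=t_0$. In the units of (2), residuals are multiplied by a constant $C_1\ge1$ depending only on $p$. Choose $t_0$ so that also $C_1t_0\le1\le h$. Then (G3) holds after scaling.

Take the largest $m$ with $y_m^*/4\ge\hat\epsilon$. It satisfies $m-1\ge\log_{p+1}\log_2(1/\hat\epsilon)-C$. If no such $m$ exists, the assertion is empty for large $C$. $\square$

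Let $T_p(h,\hat\epsilon)$ be the least number of evaluations that suffices, in every dimension, for some method to find a point with $\theta\le\epsilon$. Success is required with probability at least $1/2$ on each system satisfying Assumptions G.

**Theorem 4.** *For every $p\ge1$ there is a constant $C=C(p)$ such that, for all $h\ge1$ and $0<\hat\epsilon\le1/4$,*

$$\frac1C\Big(h+\log_2\log_2\frac1{\hat\epsilon}\Big)\le T_p(h,\hat\epsilon)\le4h+\log_2\log_2\frac1{\hat\epsilon}+2.$$

*The same bounds hold for the subclass of square systems of equations. They also hold, with the same constant, when rounds of any fixed batch size independent of the dimension are counted in place of evaluations.*

*Proof*

The upper bound is Theorem 1. For the lower bound, combine Theorem 2 for $\gamma=1$ and $\mathcal I=\emptyset$ with Theorem 3, noting that $\epsilon<R/2$. The larger of the two terms is at least half their sum. When both are bounded in terms of $p$, use $T_p\ge1$. $\square$

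For $p=1$, the damped Newton method of [12] also needs $O(h+\log\log(1/\hat\epsilon))$ evaluations on square equations. By Theorem 4, its dimension-free guarantee is optimal up to an absolute constant. We have not tried to optimize this constant or the dimension of the hard systems.
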